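\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\gf}{\mathfrak{g}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oV}{\overline{V}}

\begin{document}

\title{A Superposition Approach to Nearly Optimal Investment,\\ Liability Ratio, and Dividend Strategies for General Utility}
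\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an insurer who chooses her investment, liability ratio, and dividend rate in the incomplete jump-diffusion market of Jin, Xu, and Zou, where constant strategies are known to be optimal for log and power utility. We treat all nondecreasing utility functions at once, assuming that the interest rate is positive and that claims are capped by a limit which is reached with positive probability. The discounted distribution of the dividend rate of any admissible strategy is stochastically dominated by that of an explicit strategy which starts with $K$ times as much wealth and holds only the risk-free asset and one constant mix of investment and liabilities. The mix and the explicit factor $K$ depend only on the market and the discount rate, and no other mix has this property. As a result, a static problem gives the value function up to the factor $K$ in wealth, and the order of this error is sharp for small claims of a fixed size. The perturbation identity of Jin, Xu, and Zou extends, up to the same factor, to Inada utilities with nonincreasing absolute risk aversion and finite value.
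\end{abstract}

\noindent\textbf{Keywords}: Jump Diffusion; Mutual Fund Theorem; Optimal Dividend; Stochastic Dominance

\section{Introduction}
\label{sec:intro}

Explicit solutions to dividend problems with risk aversion and jumps usually rest on a scaling property of the utility function. \cite{JXZ} consider an insurer who controls an investment weight, a liability ratio, and a dividend rate $D$ so as to maximize $\Eb[\int_0^\infty e^{-\delta t}U(D_t)\,\dd t]$. Their main result (Theorem 4.1 there) concerns power utility. If the best constant strategy, started from wealth $\epsilon$, is added to every admissible strategy, then the value $V_\epsilon$ of the perturbed problem satisfies
\begin{align}
\label{eq:JXZ}
V_\epsilon(x)=V_c(x+\epsilon),
\end{align}
where $V_c$ is the value over constant strategies. It follows that a constant strategy is optimal. The theorem assumes a nonnegative underwriting margin ($C\ge0$) and a positive dividend ratio ($\psi>0$), and the authors ask whether the method applies to other control problems. We ask what remains of the theorem when $U$ is arbitrary. Three lines of research bear on this question.

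First, much is known for preferences with a scaling property. For power utility, constant proportions are optimal in exponential L\'evy markets, also under convex constraints; see \cite{Kal}, \cite{ACH}, and \cite{Nutz}. The perturbation behind \eqref{eq:JXZ} is due to \cite{HHJ}. It has since been carried to stochastic factor models by \cite{GHH}, and to Epstein-Zin preferences in incomplete markets by \cite{BL} and \cite{Tai}. In these models the value function is a power of wealth.

Second, general utility is well understood without jumps. \cite{KLSS} solve the Black-Scholes problem explicitly, and \cite{CK} allow convex constraints. For incomplete semimartingale markets, \cite{Mos} gives necessary and sufficient conditions for the duality theory, but the optimizer is not explicit. Any fictitious completion of the market yields an upper bound on the value (\cite{KLSX}), which \cite{HKW} use to assess a strategy numerically for a given utility. For dividend problems with small claims, \cite{Bau} studies the diffusion approximation.

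Last, one may work with distributions instead of utilities. \cite{Dyb} prices a distribution in a complete market, and \cite{HZ} develop this idea into the quantile formulation, including incomplete It\^o markets with deterministic coefficients. In a general incomplete market, the cost of a distribution is the value of a minimax problem over all pricing kernels; see \cite{BS}. \cite{SST} tie the existence of one mutual fund for all utilities to a replication property that usually fails when prices jump.

In this paper, we show that one constant strategy nevertheless serves all utilities, at a bounded cost. It is the power utility strategy at the critical risk aversion $\eta_*$ where $\psi=0$, a case that \eqref{eq:JXZ} excludes. In the first step, we use it to price distributions of dividends. In the second step, we build a threshold strategy which pays a unit dividend as often as this price allows, using a little more capital. Copies of that strategy never overtake each other, so they can be superposed to produce any distribution.

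Our contributions are as follows. They hold under the assumptions in \eqref{eq:assu}, of which only $r>0$ is not implied by the setting of \cite{JXZ}.
\begin{itemize}
\item Theorem \ref{thm:main} describes the attainable distributions of dividends up to an explicit factor $K$ in initial wealth. The value function $V$ of \emph{every} nondecreasing utility satisfies
\[
\oV(x/K)\le V(x)\le\oV(x),\qquad x>0,
\]
where $\oV$ is the value of a static problem with one linear constraint. The claims need not be small. If the largest claim takes a fraction $\zeta$ of wealth under the critical strategy, then $K\le(1+\frac{\zeta}{2(1-\zeta)})^{\eta_*}$. We know of no earlier bound for an infinite-horizon problem with unhedgeable jumps that is uniform in both utility and wealth.
\item Corollary \ref{cor:end} gives an inequality with the best constant at the endpoint $\psi=0$, and from it an exact replacement for the condition $\psi>0$ for concave $U$. Corollary \ref{cor:pert} extends \eqref{eq:JXZ}, up to the factor $K$, to Inada utilities with nonincreasing absolute risk aversion and finite value.
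\item No other constant mix works with any finite factor. The factor in the display above cannot be $1$ if $\zeta>0$. For small claims of size $\gamma$ and intensity $\lambda$, with $\lambda\gamma^2$ bounded and a fixed margin $C>0$, both $K$ and the best factor exceed $1$ by a term of exact order $\lambda\gamma^4$.
\end{itemize}
When $\zeta>0$, we do not identify an exact optimizer for general $U$.

Section \ref{sec:model} sets up the problem. Sections \ref{sec:const} and \ref{sec:thre} analyze constant and threshold strategies. Section \ref{sec:veri} proves the main results, Section \ref{sec:econ} examines their sharpness, and Section \ref{sec:con} concludes.

\section{Problem Formulation}
\label{sec:model}

\subsection{The Markets}

The risk-free asset earns interest at rate $r$. The risky asset $S$ and the risk $R$ per unit of liabilities follow
\begin{align*}
\dd S_t&=\mu S_t\,\dd t+\sigma S_t\,\dd W^{(1)}_t,\\
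\dd R_t&=\alpha\,\dd t+\beta\rho\,\dd W^{(1)}_t+\bar\beta\,\dd W^{(2)}_t+\int y\,N(\dd t,\dd y),\qquad\bar\beta:=\beta\sqrt{1-\rho^2}.
\end{align*}
Here $W=(W^{(1)},W^{(2)})$ is a standard Brownian motion and $N$ is an independent Poisson random measure with intensity $\dd t\,\nu(\dd y)$. We write $\widetilde N$ for the compensated measure and use the augmented filtration of $(W,N)$. The premium rate per unit is $p$. Throughout the paper, we assume
\begin{align}
\label{eq:assu}
\mu>r>0,\quad\sigma,\beta>0,\quad|\rho|<1,\quad\nu\text{ is a finite measure on }(0,\gamma]\text{ with }\nu(\{\gamma\})>0.
\end{align}
We also allow $\nu=0$, in which case $\gamma:=0$ and $1/\gamma:=\infty$. Define
\[
\Lambda:=\frac{\mu-r}{\sigma},\qquad C:=p-\alpha+\beta\rho\Lambda-\int y\,\nu(\dd y).
\]

\begin{remark}
In \cite{JXZ}, $\nu$ is a point mass $\lambda$ at $\gamma$. Here claims are random and $\gamma$ is a policy limit. We impose no sign on $C$.
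\end{remark}

\subsection{The Insurer's Strategies and Wealth Process}

The insurer chooses a dividend rate $D$ and a pair $\theta=(\pi,\kappa)\in\Theta:=\Rb\times[0,1/\gamma)$, where $\pi$ is the weight of the risky asset and $\kappa$ is the ratio of liabilities to wealth. Let
\[
\bar\mu(\theta):=(\mu-r)\pi+(p-\alpha)\kappa,\qquad\bar\sigma(\theta):=(\sigma\pi-\beta\rho\kappa,\,-\bar\beta\kappa).
\]
Her wealth starts at $X_0=x>0$ and satisfies
\begin{align}
\label{eq:dX}
\dd X_t=X_{t-}\Big[(r+\bar\mu(\theta_t))\,\dd t+\bar\sigma(\theta_t)\cdot\dd W_t-\kappa_t\int y\,N(\dd t,\dd y)\Big]-D_t\,\dd t.
\end{align}
We keep the admissibility conditions of \cite{JXZ}.

\begin{definition}
The set $\Ac(x)$ consists of the predictable processes $u=(\theta,D)$ with values in $\Theta\times[0,\infty)$ such that, for all $t$, we have $\int_0^t\pi_s^2\,\dd s<\infty$, $\Eb[\int_0^tD_s\,\dd s]<\infty$, and $X_t\ge0$.
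\end{definition}

For $u_i\in\Ac(x_i)$, the strategy $u_1\oplus u_2$ adds the amounts invested, the liabilities, and the dividends. It belongs to $\Ac(x_1+x_2)$, since \eqref{eq:dX} is linear in these amounts and $\Theta$ is convex.

\subsection{The Problem}

By a \emph{utility function} we mean any nondecreasing $U:[0,\infty)\to[-\infty,\infty)$ that is finite on $(0,\infty)$. An integral whose negative part diverges is set to $-\infty$. Let $\delta>0$, and let $\tau$ be an exponential time with rate $\delta$, independent of the markets. The law of $D_\tau$ is the discounted distribution of the dividend rate.

\begin{problem}
Determine $V(x):=\sup_{u\in\Ac(x)}J(x;u)$, where
\[
J(x;u):=\Eb\Big[\int_0^\infty e^{-\delta t}U(D_t)\,\dd t\Big]=\frac1\delta\,\Eb[U(D_\tau)].
\]
\end{problem}

\section{Analysis of Constant Strategies}
\label{sec:const}

For $\theta\in\Theta$, let $Z^\theta$ solve \eqref{eq:dX} with $\theta_t\equiv\theta$, $D\equiv0$, and $x=1$. For $\eta>0$, define
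\[
g_\eta(\theta):=r+\bar\mu(\theta)-\frac\eta2|\bar\sigma(\theta)|^2+\int\frac{(1-\kappa y)^{1-\eta}-1}{1-\eta}\,\nu(\dd y),
\]
where the integrand is $\ln(1-\kappa y)$ if $\eta=1$. Then $\Eb[(Z^\theta_t)^{1-\eta}]=e^{(1-\eta)g_\eta(\theta)t}$ and $\Eb[\ln Z_t^\theta]=g_1(\theta)t$.

The function $g_\eta$ is strictly concave and separates in the variables $\sigma\pi-\beta\rho\kappa$ and $\kappa$. Its maximizer $\theta_\eta=(\pi_\eta,\kappa_\eta)$ satisfies $\sigma\pi_\eta-\beta\rho\kappa_\eta=\Lambda/\eta$. If $C\le0$, then $\kappa_\eta=0$. Otherwise $\kappa_\eta$ is the unique root in $(0,1/\gamma)$ of
\begin{align}
\label{eq:root}
\eta\bar\beta^2\kappa+\int y\big((1-\kappa y)^{-\eta}-1\big)\,\nu(\dd y)=C,
\end{align}
whose left side increases from $0$ to $\infty$ by \eqref{eq:assu}. In both cases,
\begin{align}
\label{eq:foc}
\theta\cdot\nabla g_\eta(\theta_\eta)\le0\quad\text{for all }\theta\in\Theta,\qquad\theta_\eta\cdot\nabla g_\eta(\theta_\eta)=0.
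\end{align}
We set
\[
\gf(\eta):=g_\eta(\theta_\eta),\qquad\psi(\eta):=\frac{\delta-(1-\eta)\gf(\eta)}{\eta},\qquad Y^\eta_t:=e^{-(1-\eta)\gf(\eta)t}\big(Z_t^{\theta_\eta}\big)^{-\eta}.
\]
The next result follows from a standard duality argument (compare \cite{Kal} and \cite{Nutz}). Its second part recovers \eqref{eq:JXZ}.

\begin{proposition}
\label{prop:budget}
(i) For all $\eta>0$ and $u\in\Ac(x)$, we have $\Eb[\int_0^\infty Y^\eta_tD_t\,\dd t]\le x$.

(ii) Suppose $U'(c)=c^{-\eta}$ and $\psi(\eta)>0$. Then $V$ is finite, the constant strategy $u^*=(\theta_\eta,\psi(\eta)X)$ is optimal, and \eqref{eq:JXZ} holds.
\end{proposition}

\begin{proof}
Write $Y=Y^\eta$. It\^o's formula gives
\begin{align}
\label{eq:YX}
\dd(Y_tX_t)+Y_tD_t\,\dd t=Y_{t-}X_{t-}\Big\{&(\theta_t-\theta_\eta)\cdot\nabla g_\eta(\theta_\eta)\,\dd t+\big(\bar\sigma(\theta_t)-\eta\bar\sigma(\theta_\eta)\big)\cdot\dd W_t\\
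&+\int\Big[\frac{1-\kappa_ty}{(1-\kappa_\eta y)^{\eta}}-1\Big]\widetilde N(\dd t,\dd y)\Big\}.\notag
\end{align}
By \eqref{eq:foc}, $YX+\int YD\,\dd t$ is a nonnegative local supermartingale, which proves (i).

Under $u^*$, we have $D^*_t=\psi xe^{-\psi t}Z_t^{\theta_\eta}$. Hence $e^{-\delta t}U'(D^*_t)=(\psi x)^{-\eta}Y_t$, $\Eb[\int_0^\infty Y_tD_t^*\,\dd t]=x$, and $J(x;u^*)$ is finite. Optimality follows from (i) and $U(D)\le U(D^*)+U'(D^*)(D-D^*)$. Perturbed strategies belong to $\Ac(x+\epsilon)$, and $u^*\oplus u^*=u^*$, so \eqref{eq:JXZ} holds.
\end{proof}

The function $\gf$ is continuous and nonincreasing, and $\gf(\eta)\ge r+\Lambda^2/(2\eta)$. Thus $(1-\eta)\gf(\eta)$ decreases strictly from $\infty$ to $0$ on $(0,1]$, and there is a unique $\eta_*\in(0,1)$ with $\psi(\eta_*)=0$. We call $\theta_*=(\pi_*,\kappa_*):=\theta_{\eta_*}$ the \emph{critical strategy} and $Z:=Z^{\theta_*}$ the \emph{critical fund}. Since $Y^{\eta_*}_t=e^{-\delta t}Z_t^{-\eta_*}$, Proposition \ref{prop:budget} gives
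\begin{align}
\label{eq:budget}
\Eb\big[Z_\tau^{-\eta_*}D_\tau\big]\le\delta x\qquad\text{for all }u\in\Ac(x).
\end{align}

Introduce
\[
q:=1-\eta_*,\qquad\mu_*:=\bar\mu(\theta_*),\qquad\Sigma:=|\bar\sigma(\theta_*)|\ge\Lambda/\eta_*,\qquad\zeta:=\gamma\kappa_*\in[0,1).
\]
A claim $y$ takes the fraction $j=\kappa_*y\in[0,\zeta]$ of the fund. Let $\nu_*$ be the image of $\nu$ under this map, and let $\hat\nu(\dd j):=(1-j)^{-\eta_*}\nu_*(\dd j)$. The generator of $Z$ and the Laplace exponent of $\ln Z$ are
\begin{align*}
\Lc f(z)&=(r+\mu_*)zf'(z)+\tfrac12\Sigma^2z^2f''(z)+\int\big[f((1-j)z)-f(z)\big]\nu_*(\dd j),\\
\Phi(k)&=k(r+\mu_*)+\tfrac12k(k-1)\Sigma^2+\int\big[(1-j)^k-1\big]\nu_*(\dd j).
\end{align*}
From $\psi(\eta_*)=0$ and the equality in \eqref{eq:foc}, we obtain
\begin{gather}
\label{eq:id}
\Phi(q)=\delta,\qquad\mu_*=\eta_*\Sigma^2+\int j\,\hat\nu(\dd j),\qquad\Phi(-\eta_*)=\delta-r,\\
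m:=\Phi'(q)=r+\tfrac12\Sigma^2+\int\big[j+(1-j)\ln(1-j)\big]\hat\nu(\dd j).\notag
\end{gather}
In particular, $\ell:=2m/\Sigma^2>1$.

The L\'evy process $\ln Z$ has a Gaussian part and no upward jumps. We use two facts about such processes; see \citet[Theorem 8.1, Lemmas 8.4 and 8.6, Corollary 8.9]{Kyp}. First, there is a continuous nondecreasing function $\Wc$ on $\Rb$, the scale function, which vanishes on $(-\infty,0]$ and satisfies
\begin{align}
\label{eq:scale}
\int_0^\infty e^{-kx}\Wc(x)\,\dd x=\frac1{\Phi(q+k)-\delta},\qquad k>0.
\end{align}
Second, with $\varphi:=1-m\Wc$,
\begin{align}
\label{eq:dens}
\Pb(\ln Z_\tau\in\dd x)=\frac\delta m\,e^{-qx}\varphi(-x)\,\dd x.
\end{align}
For $z\ge0$, define
\[
F(z):=\Pb(zZ_\tau>1),\qquad G(z):=\frac1\delta\,\Eb\big[Z_\tau^{-\eta_*}\one_{\{zZ_\tau>1\}}\big].
\]
Thus $G(z)$ is the price, in the sense of \eqref{eq:budget}, of a unit dividend paid while $zZ_t>1$, and $F(z)$ measures how often it is paid. By \eqref{eq:id} and \eqref{eq:dens},
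\begin{align}
\label{eq:FG}
G'(z)=\frac{\varphi(\ln z)}m,\qquad F'(z)=\delta z^{-\eta_*}G'(z),\qquad G(\infty)=\frac1r,\qquad F(\infty)=1.
\end{align}

\begin{proposition}
\label{prop:G}
The function $G$ is concave and $C^1$, with $G'>0$ and $G(z)=z/m$ on $[0,1]$. It is $C^2$ away from $z=1$. For $z>0$ with $z\ne1$,
\begin{gather}
0\le-zG''(z)\le\ell\,G'(z),\label{eq:haz}\\
(\Lc-\delta)F(z)+\delta\one_{\{z>1\}}=0,\label{eq:Feq}\\
r\big(G(z)-zG'(z)\big)-\tfrac12\Sigma^2z^2G''(z)+\int\Delta_j(z)\,\hat\nu(\dd j)=\one_{\{z>1\}},\label{eq:Geq}
\end{gather}
where $\Delta_j(z):=G(z)-jzG'(z)-G((1-j)z)\ge0$.
\end{proposition}

\begin{proof}
Let $\Pi(y):=\int\one_{\{-\ln(1-j)>y\}}(1-j)^q\,\nu_*(\dd j)$ for $y\ge0$. This function is bounded and has compact support, and
\[
\Phi(q+k)-\delta=k\Big[m+\tfrac12\Sigma^2k+\int_0^\infty(1-e^{-ky})\Pi(y)\,\dd y\Big].
\]
Inserting this in \eqref{eq:scale} and inverting the transform, we get for $x\ge0$
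\[
\tfrac12\Sigma^2\Wc(x)=\int_0^x\Big[\varphi(x')-\int_0^\infty\big(\Wc(x')-\Wc(x'-y)\big)\Pi(y)\,\dd y\Big]\dd x'.
\]
Hence $\Wc$ is $C^1$ on $[0,\infty)$, and its monotonicity gives $0\le\frac12\Sigma^2\Wc'\le\varphi$. That is, $0\le-\varphi'\le\ell\varphi$, and so $\varphi(x)\ge e^{-\ell x}>0$ for $x\ge0$. With \eqref{eq:FG}, this proves \eqref{eq:haz} and the stated regularity.

Next, let $H(z)=\Eb[\int_0^\infty e^{-\delta t}f(zZ_t)\,\dd t]$ for a bounded function $f$. By the Markov property, $e^{-\delta t}H(zZ_t)+\int_0^te^{-\delta s}f(zZ_s)\,\dd s$ is a martingale. The choice $f=\delta\one_{\{z>1\}}$ gives $H=F$, and the choice $f=z^{-\eta_*}\one_{\{z>1\}}$ gives $H=z^{-\eta_*}G$. It\^o's formula holds for functions with a locally absolutely continuous derivative (\citealp[Theorem IV.71]{Pro}), so $(\Lc-\delta)H+f=0$ at every $z\ne1$ in both cases. The first case is \eqref{eq:Feq}. In the second case,
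\begin{align*}
z^{\eta_*}(\Lc-\delta)H={}&(\Phi(-\eta_*)-\delta)G+(r+\mu_*-\eta_*\Sigma^2)zG'+\tfrac12\Sigma^2z^2G''\\
&+\int\big[G((1-j)z)-G(z)\big]\hat\nu(\dd j),
\end{align*}
and \eqref{eq:Geq} follows from \eqref{eq:id}.
\end{proof}

We close this section with the factor $K$ of the main theorem. It is defined by
\begin{align}
\label{eq:K}
1-\frac1K=\chi\Big(1-\frac1{K_0}\Big),
\end{align}
where
\[
K_0:=\Big(1+\frac{\zeta\min\{1,\,m\zeta/\Sigma^2\}}{2(1-\zeta)}\Big)^{\eta_*},\qquad
\chi:=\min\Big\{1,\ \frac2{\Sigma^2}\int\big[-\ln(1-j)-j\big]\hat\nu(\dd j)\Big\}.
\]
We have $1\le K\le K_0$. Moreover, $K=1$ exactly when $\zeta=0$, that is, when $\nu=0$ or $C\le0$.

\section{Analysis of Threshold Strategies}
\label{sec:thre}

With jumps, the dividend stream $\one_{\{zZ_t>1\}}$ cannot in general be financed at its price $G(z)$. We now show that the capital $KG(z)$ finances a unit dividend that is paid at least as often. The payments follow a threshold rule, as in \cite{AT}.

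Let $b:=G(1)=1/m$, and define $v$ and $h$ on $[0,1/r)$ by
\[
v(G(z)):=F(z),\qquad h(G(z)):=zG'(z).
\]
Set $v=1$ and $h=0$ on $[1/r,\infty)$, and $h(x)=x$ for $x<0$. By \eqref{eq:FG},
\begin{align}
\label{eq:vprime}
v'(G(z))=\delta z^{-\eta_*}.
\end{align}
So $v$ is concave and $C^1$ on $(0,\infty)$, and it is $C^2$ away from $1/r$. In particular, $v'$ is locally absolutely continuous.

Concavity of $G$ gives $0\le h(x)\le x$ for $x\ge0$. It also gives $zG'(z)\le2(G(z)-G(z/2))\to0$ as $z\to\infty$, so $h$ is continuous at $1/r$. By \eqref{eq:haz}, $h'(G(z))=1+zG''(z)/G'(z)\in[1-\ell,1]$. Therefore $h$ is Lipschitz, and $x\mapsto x-jh(x)$ is increasing for each $j\in[0,\zeta]$.

Let $M$ be the excess return of the critical fund, so that $\dd Z_t=Z_{t-}(r\,\dd t+\dd M_t)$. Consider
\begin{align}
\label{eq:A}
\dd A_t=\Big(rA_t-\frac1K\one_{\{A_t>b\}}\Big)\dd t+h(A_{t-})\,\dd M_t,\qquad A_0=a\ge0.
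\end{align}
Then $KA$ is the wealth of an account that holds the amount $Kh(A_-)$ in the fund and pays dividends at rate $1$ while $A>b$. For a finite horizon $t_0$, let $\mathcal S^2$ be the space of adapted c\`adl\`ag processes with norm $\|X\|=\Eb[\sup_{t\le t_0}X_t^2]^{1/2}$.

\begin{proposition}
\label{prop:flow}
Equation \eqref{eq:A} has a unique strong solution $A^a$, and it spends zero time at $b$. We have $A^0=0$, while $A^a$ and $A^a_-$ are positive for $a>0$. For each $t_0$, the map $a\mapsto A^a$ is Lipschitz into $\mathcal S^2$. If $a\le a'$, then $A^a\le A^{a'}$ almost surely.
\end{proposition}

\begin{proof}
Replace the indicator in \eqref{eq:A} by $d_n(x):=\min\{1,n(x-b)^+\}$. The coefficients are then Lipschitz, so there is a solution $A^{(n)}$. We have
\[
(x-x')\big(d_n(x)-d_{n'}(x')\big)\ge-\max\{1/n,1/n'\}.
\]
Apply It\^o's formula to $(A^{(n)}-A^{(n')})^2$, followed by the Burkholder-Davis-Gundy and Gronwall inequalities. This shows that $(A^{(n)})$ is Cauchy in $\mathcal S^2$.

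The limit $A$ solves \eqref{eq:A} with the indicator replaced by a weak $L^2$ limit point of $d_n(A^{(n)})$, and this limit point equals $\one_{\{A>b\}}$ on $\{A\ne b\}$. The continuous part of the quadratic variation of $A$ has density $\Sigma^2h(A)^2$, and $h(b)=b>0$. By the occupation time formula, $A$ spends zero time at $b$. Hence $A$ solves \eqref{eq:A}. The same estimate, now with $(x-x')(\one_{\{x>b\}}-\one_{\{x'>b\}})\ge0$, gives pathwise uniqueness from any stopping time and the Lipschitz dependence on $a$.

The ratio $h(x)/x$ lies in $[0,1]$ and $\one_{\{x>b\}}/x$ is bounded. So $A^a$ is $a$ times the stochastic exponential of a semimartingale whose jumps are at least $-\zeta>-1$, which proves positivity.

Between claims, two solutions are continuous. They cannot cross without meeting, and after meeting they coincide. At a claim, both are moved by the same increasing map $x\mapsto x-jh(x)$. Their order is therefore preserved.
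\end{proof}

\begin{proposition}
\label{prop:unit}
For all $a\ge0$, we have $\Pb(A^a_\tau>b)\ge v(a)$.
\end{proposition}

\begin{proof}
The case $a=0$ is trivial. The generator of \eqref{eq:A} acts on $v$ by
\[
\Lc^Av=\Big(rx+\mu_*h-\frac1K\one_{\{x>b\}}\Big)v'+\tfrac12\Sigma^2h^2v''+\int\big[v(x-jh(x))-v(x)\big]\nu_*(\dd j).
\]
We claim that
\begin{align}
\label{eq:sub}
(\Lc^A-\delta)v(x)+\delta\one_{\{x>b\}}\ge0\qquad\text{for }x>0,\ x\ne b.
\end{align}
Given \eqref{eq:sub}, It\^o's formula shows that $e^{-\delta t}v(A^a_t)+\delta\int_0^te^{-\delta s}\one_{\{A^a_s>b\}}\,\dd s$ is a bounded local submartingale. Taking expectations and letting $t\to\infty$ then proves the proposition.

For $x\ge1/r$, we have $h=v'=0$ and $v=1$, so \eqref{eq:sub} is an equality. Now let $x=G(z)$ with $z\ne1$, and define $\omega_j\in[1-j,1]$ by
\[
G(\omega_jz)=x-jh(x)=G((1-j)z)+\Delta_j(z).
\]
Since $F=v\circ G$, we have $zF'=hv'$ and $z^2F''=h^2v''+z^2G''v'$. Using \eqref{eq:Feq} and then \eqref{eq:Geq}, we find that the left side of \eqref{eq:sub} equals
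\begin{align}
\label{eq:diff}
v'(x)\Big[\Big(1-\frac1K\Big)\one_{\{z>1\}}-\int\Delta_j(z)\,\hat\nu(\dd j)\Big]+\int\big[F(\omega_jz)-F((1-j)z)\big]\nu_*(\dd j).
\end{align}
We estimate this expression in three steps.

First, $z^\ell G'(z)$ is nondecreasing by \eqref{eq:haz}. Hence
\[
\frac{\partial\omega_j}{\partial j}=-\frac{G'(z)}{G'(\omega_jz)}\le-\omega_j^\ell\le-(1-j)^\ell\le-1+\ell j.
\]
Together with $\omega_0=1$ and $\omega_j\le1$, this gives $\omega_j-(1-j)\le j\min\{1,mj/\Sigma^2\}$.

Second, $F'(z)=\delta z^{-\eta_*}G'(z)$ is a product of two nonincreasing functions, and the integral of $G'$ over $[(1-j)z,\omega_jz]$ is $\Delta_j(z)$. By Chebyshev's integral inequality, Jensen's inequality, and the first step,
\[
F(\omega_jz)-F((1-j)z)\ge\delta\,\Delta_j(z)\Big(\frac{1-j+\omega_j}2\,z\Big)^{-\eta_*}\ge\frac{v'(x)}{K_0}\,\Delta_j(z)\,(1-j)^{-\eta_*}.
\]
So \eqref{eq:diff} is at least
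\begin{align}
\label{eq:last}
v'(x)\Big[\Big(1-\frac1K\Big)\one_{\{z>1\}}-\Big(1-\frac1{K_0}\Big)\int\Delta_j(z)\,\hat\nu(\dd j)\Big].
\end{align}

Third, all three terms on the left of \eqref{eq:Geq} are nonnegative. Thus $\int\Delta_j(z)\,\hat\nu(\dd j)\le\one_{\{z>1\}}$, and $z^2|G''(z)|\le2/\Sigma^2$ for all $z\neq1$. By Taylor's formula, the latter bound gives
\[
\Delta_j(z)\le\frac2{\Sigma^2}\int_{1-j}^1\frac{y-1+j}{y^2}\,\dd y=\frac2{\Sigma^2}\big[-\ln(1-j)-j\big].
\]
Hence $\int\Delta_j(z)\,\hat\nu(\dd j)\le\chi\one_{\{z>1\}}$, and \eqref{eq:last} is nonnegative by \eqref{eq:K}.
\end{proof}

\section{Verification for Admissible Strategies}
\label{sec:veri}

\subsection{Notations}

Let $w:[0,1]\to[0,1/r]$ be the inverse of $v$ on $[0,1/r]$. Then
\begin{align}
\label{eq:w}
w(F(z))=G(z),\qquad w'(F(z))=z^{\eta_*}/\delta.
\end{align}
Let $\Qc$ be the set of nonincreasing right-continuous functions $Q:(0,1)\to[0,\infty)$. For $Q\in\Qc$ and $c\ge0$, let $T_Q(c)$ be the length of the interval $\{Q>c\}$, so that
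\begin{align}
\label{eq:QT}
Q(s)>c\iff s<T_Q(c).
\end{align}
The \emph{quantile function} of $D_\tau$ is the unique $Q\in\Qc$ with $T_Q(c)=\Pb(D_\tau>c)$ for all $c$. In the spirit of \cite{Dyb}, we define the price of $Q\in\Qc$ by
\[
\Pc(Q):=\int_0^1Q(s)w'(s)\,\dd s=\int_0^\infty w(T_Q(c))\,\dd c,
\]
and the static value function by
\[
\oV(x):=\sup\Big\{\frac1\delta\int_0^1U(Q(s))\,\dd s:\ Q\in\Qc,\ \Pc(Q)\le x\Big\}.
\]

The following predictable process records which accounts are paying at time $t$:
\[
\Gamma_t:=\inf\big\{s\in\mathbb Q\cap(0,1]:\ A^{w(s)}_{t-}>b\big\}.
\]
By Proposition \ref{prop:flow}, if $a_n\to a$ monotonically, then $A^{a_n}\to A^a$ monotonically and locally uniformly in time, almost surely. Hence, for each $s\in[0,1]$, almost surely and for all $t$,
\begin{align}
\label{eq:Gamma}
\Gamma_t<s\iff A^{w(s)}_{t-}>b.
\end{align}
We have $\Gamma_t>0$ because $A^a\downarrow0$ as $a\downarrow0$. We have $\Gamma_t<1$ because $A^{1/r}\ge1/r>b$.

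\subsection{Main Results}

\begin{theorem}
\label{thm:main}
Suppose \eqref{eq:assu} holds, let $K$ be given by \eqref{eq:K}, and let $x>0$.
\begin{itemize}
\item[(i)] If $u\in\Ac(x)$ and $Q$ is the quantile function of $D_\tau$, then $\Pc(Q)\le x$.
\item[(ii)] If $Q\in\Qc$ and $\Pc(Q)\le x/K$, then there is a strategy $u^Q\in\Ac(x)$ of the form
\begin{align}
\label{eq:uQ}
(\pi_t,\kappa_t)=f_t\,(\pi_*,\kappa_*)\ \text{ with }\ 0\le f_t\le1,\qquad D_t=Q(\Gamma_t),
\end{align}
and it satisfies $\Pb(D_\tau>c)\ge T_Q(c)$ for all $c\ge0$.
\end{itemize}
Consequently, the law of $D_\tau$ under any strategy in $\Ac(x)$ is stochastically dominated by its law under a strategy of the form \eqref{eq:uQ} in $\Ac(Kx)$. For every utility function $U$,
\begin{align}
\label{eq:main}
\oV(x/K)\le V(x)\le\oV(x),
\end{align}
and the lower bound remains true if only strategies of the form \eqref{eq:uQ} are allowed.
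\end{theorem}

\begin{proof}
(i) Let $E$ be an event with $0<\Pb(E)<1$, and choose $z$ with $F(z)=\Pb(E)$. Taking expectations in
\[
\big(Z_\tau^{-\eta_*}-z^{\eta_*}\big)\big(\one_E-\one_{\{zZ_\tau>1\}}\big)\ge0
\]
gives $\Eb[Z_\tau^{-\eta_*}\one_E]\ge\delta G(z)=\delta w(\Pb(E))$. The resulting bound also holds when $\Pb(E)$ is $0$ or $1$. Apply it to $E=\{D_\tau>c\}$ and integrate over $c$. By \eqref{eq:budget}, we get $\delta\Pc(Q)\le\Eb[Z_\tau^{-\eta_*}D_\tau]\le\delta x$.

(ii) We open one threshold account for each dividend level $c$, with initial state $w(T_Q(c))$. To add them up, fix a horizon $t_0$, and let $L^2$ be the space of predictable processes that are square integrable on $[0,t_0]\times\Omega$. Consider the triples $(X,H,D)\in\mathcal S^2\times L^2\times L^2$ such that
\[
X_t=X_0+\int_0^t(rX_s-D_s)\,\dd s+\int_0^tH_s\,\dd M_s,\qquad X\ge0,\quad0\le H\le X_-,\quad D\ge0.
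\]
Since $M$ is a L\'evy process with bounded jumps, they form a closed convex cone. By \eqref{eq:A} and \eqref{eq:Gamma}, the cone contains
\[
\Xi(s):=\big(KA^{w(s)},\ Kh(A_-^{w(s)}),\ \one_{\{\Gamma<s\}}\big),\qquad s\in[0,1].
\]
The map $\Xi$ is continuous by Proposition \ref{prop:flow}. For its third component, this uses that $A^{w(s)}$ spends zero time at $b$. Its norm is at most a constant times $w(s)$, since $A^0=0$ and $\one_{\{A>b\}}\le A/b$.

Therefore the Bochner integral $(X,H,D):=\int_0^\infty\Xi(T_Q(c))\,\dd c$ exists and lies in the cone. These triples are consistent as $t_0$ varies. We have $X_0=K\Pc(Q)\le x$ and, by Fubini's theorem and \eqref{eq:QT},
\[
D_t=\int_0^\infty\one_{\{\Gamma_t<T_Q(c)\}}\,\dd c=Q(\Gamma_t).
\]
Add the unused capital $(x-K\Pc(Q))e^{rt}$ to $X_t$, and let $f$ be a predictable $[0,1]$-valued version of $H/X_-$, with $0/0:=0$. Then $X$ solves \eqref{eq:dX} under \eqref{eq:uQ}, and this strategy is admissible.

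Finally, $A^a_{\tau-}=A^a_\tau$ almost surely. So \eqref{eq:QT}, \eqref{eq:Gamma}, and Proposition \ref{prop:unit} give
\[
\Pb(D_\tau>c)=\Pb\big(\Gamma_\tau<T_Q(c)\big)=\Pb\big(A_\tau^{w(T_Q(c))}>b\big)\ge v\big(w(T_Q(c))\big)=T_Q(c).
\]

The dominance statement combines (i) and (ii). Since $U$ is nondecreasing, (i) gives the upper bound in \eqref{eq:main} and (ii) gives the lower bound.
\end{proof}

\begin{remark}
The same argument yields \eqref{eq:main} for any criterion that depends only on the law of $D_\tau$ and respects first-order stochastic dominance. Quantiles and rank-dependent utilities of $D_\tau$ are examples.
\end{remark}

Our first corollary treats the endpoint $\psi=0$. For the Black-Scholes market, the integral condition in its second part goes back to \cite{KLSS}.

\begin{corollary}
\label{cor:end}
Suppose \eqref{eq:assu} holds and $x>0$.

(i) We have
\begin{align}
\label{eq:end}
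\sup_{u\in\Ac(x)}\int_0^\infty\Pb(D_\tau>c)^{1/q}\,\dd c=m\Big(\frac{\delta}{qm}\Big)^{1/q}x.
\end{align}
The supremum is approached by the constant strategies $(\theta_*,\xi X)$ as $\xi\downarrow0$.

(ii) If $U$ is concave with right derivative $U'$, then $V(x)$ is finite if and only if
\begin{align}
\label{eq:test}
\int_1^\infty U'(c)^{1/\eta_*}\,\dd c<\infty.
\end{align}
\end{corollary}

\begin{proof}
(i) Since $G(z)\le z/m$, \eqref{eq:vprime} gives $v(a)\le\frac\delta{qm}(ma)^q$, with equality for $a\le b$. Hence $s^{1/q}\le m(\frac\delta{qm})^{1/q}w(s)$, and Theorem \ref{thm:main}(i) gives ``$\le$'' in \eqref{eq:end}.

Under $(\theta_*,\xi X)$, we have $D_t=\xi xe^{-\xi t}Z_t$. Let $q_\xi>q$ solve $\Phi(q_\xi)-\xi q_\xi=\delta$, and let $m_\xi:=\Phi'(q_\xi)-\xi$. Formula \eqref{eq:dens} for the process $\ln Z_t-\xi t$ shows that $\Pb(D_\tau>\xi xz)=\frac{\delta}{q_\xi m_\xi}z^{-q_\xi}$ for $z\ge1$. The integral in \eqref{eq:end} is thus at least
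\[
\Big(\frac\delta{q_\xi m_\xi}\Big)^{1/q}\frac{q\,\xi x}{q_\xi-q}.
\]
As $\xi\downarrow0$, we have $(q_\xi-q)/\xi\to q/m$, so this tends to the right side of \eqref{eq:end}.

(ii) Paying out the interest gives $V(x)\ge U(rx)/\delta>-\infty$. For any $u\in\Ac(x)$,
\[
\delta J(x;u)\le U(1)+\int_1^\infty U'(c)\,\Pb(D_\tau>c)\,\dd c.
\]
Under \eqref{eq:test}, this is bounded uniformly in $u$ by H\"older's inequality and \eqref{eq:end}.

Conversely, suppose $B_n:=\int_0^nU'(1+c)^{1/\eta_*}\,\dd c\to\infty$. The function $w$ is bounded and is a multiple of $s^{1/q}$ near $0$, so $w(s)\le c_1s^{1/q}$ on $[0,1]$ for some $c_1$. Fix $\varepsilon\in(0,1]$ with $\varepsilon(c_1+1/r)\le x/K$. For large $n$, define $Q_n\in\Qc$ by
\[
T_{Q_n}(c)=\big(\varepsilon\,U'(1+c)^{1/\eta_*}/B_n\big)^q\,\one_{\{c<n\}}.
\]
Then $\Pc(\varepsilon+Q_n)\le x/K$ and
\[
\int_0^1U(\varepsilon+Q_n(s))\,\dd s\ge U(\varepsilon)+\int_0^\infty U'(1+c)T_{Q_n}(c)\,\dd c=U(\varepsilon)+\varepsilon^qB_n^{\eta_*}\to\infty.
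\]
By \eqref{eq:main}, $V(x)=\infty$.
\end{proof}

We now return to the perturbed problem. We call $U$ an \emph{Inada utility} if it is strictly concave and $C^1$ on $(0,\infty)$, with $U'(0+)=\infty$ and $U'(\infty)=0$. We write $I$ for the inverse of $U'$. Nonincreasing absolute risk aversion means that $\ln U'$ is convex.

\begin{corollary}
\label{cor:pert}
Suppose \eqref{eq:assu} holds and $U$ is an Inada utility satisfying \eqref{eq:test}. For $x>0$, the value $\oV(x)$ is attained by $Q_x:=I(k_x\delta w')$, where $k_x>0$ is the unique solution of
\begin{align}
\label{eq:kx}
\int_0^\infty G\Big(\big(U'(c)/k_x\big)^{1/\eta_*}\Big)\,\dd c=x.
\end{align}
Let $u_x\in\Ac(x)$ be the strategy \eqref{eq:uQ} with $Q=Q_{x/K}$. Then $J(x;u_x)\ge V(x/K)$.

If in addition $\ln U'$ is convex, then $V_\epsilon(x):=\sup_{u\in\Ac(x)}J(x+\epsilon;u\oplus u_\epsilon)$ satisfies
\begin{align}
\label{eq:pert}
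V\Big(\frac{x+\epsilon}K\Big)\le\oV\Big(\frac{x+\epsilon}K\Big)\le V_\epsilon(x)\le V(x+\epsilon)\le\oV(x+\epsilon)\qquad\text{for all }x,\epsilon>0.
\end{align}
\end{corollary}

\begin{proof}
For $Q=I(k\delta w')$, \eqref{eq:w} gives $T_Q(c)=F((U'(c)/k)^{1/\eta_*})$. So $\Pc(Q)$ is the integral in \eqref{eq:kx}, with $k$ in place of $k_x$. It is finite by \eqref{eq:test} and $G(z)\le\min\{z/m,1/r\}$. As a function of $k$, it is continuous and decreases strictly from $\infty$ to $0$, so $k_x$ is well defined.

Integrating $U(Q)\le U(Q_x)+k_x\delta w'\cdot(Q-Q_x)$ shows that $Q_x$ attains $\oV(x)$. Theorem \ref{thm:main} then gives $J(x;u_x)\ge\oV(x/K)\ge V(x/K)$.

In \eqref{eq:pert}, the third inequality holds because $u\oplus u_\epsilon\in\Ac(x+\epsilon)$, and the outer two are \eqref{eq:main}. It remains to prove the second. The map $y\mapsto I(e^y)$ is the inverse of $\ln U'$, so it is convex and decreasing. Since $w'$ is increasing and $k_{(x+\epsilon)/K}<k_{\epsilon/K}$, the continuous function
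\[
Q:=Q_{(x+\epsilon)/K}-Q_{\epsilon/K}
\]
is nonnegative and nonincreasing. Its price is $x/K$, so $u^Q\in\Ac(x)$. The strategy $u^Q\oplus u_\epsilon$ pays $Q_{(x+\epsilon)/K}(\Gamma_t)$, as does $u_{x+\epsilon}$. Its value is therefore at least $\oV((x+\epsilon)/K)$.
\end{proof}

If $\nu=0$ or $C\le0$, then $K=1$, so $u_x$ is optimal and \eqref{eq:pert} is a chain of equalities. The insurer then carries no jump risk, and the formula for the value is of the classical Brownian type.

\subsection{Comparisons with the Perturbation and Duality Approaches}

The identity \eqref{eq:JXZ} rests on two facts: all optimal dividend streams are multiples of one process, and such streams can be added. In Theorem \ref{thm:main}, multiples of one process are replaced by nonincreasing functions of one process $\Gamma$. These can still be added, and their price is still linear. No scaling property of $U$ is used, and no transversality condition arises.

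The upper bound in \eqref{eq:main} is a fictitious completion bound in the sense of \cite{KLSX}. The new part is the lower bound for one completion that does not depend on $U$. In \eqref{eq:A}, the fund position is a delta hedge. Concavity gives the hedging error $\Delta_j$ a fixed sign, an effect familiar from \cite{EJS}. Equation \eqref{eq:Geq} bounds the price of this error by the dividend itself, which is why a constant factor of extra capital suffices.

The approach has limits. It uses $r>0$ and the absence of upward jumps, so it does not cover a risky asset that can jump upward. Also, the strategy \eqref{eq:uQ} is a feedback rule for each account, but not for total wealth.

\section{Economic Analysis}
\label{sec:econ}

We first show that the insurer has no choice of fund. Assumption \eqref{eq:assu} remains in force.

\begin{proposition}
\label{prop:only}
Let $\theta\in\Theta$ with $\theta_*\notin\Rb\theta$. There is a power utility for which $V\equiv\infty$, while the value over strategies with $\theta_t\in\Rb\theta$ is finite for every initial wealth. Hence the dominance statement of Theorem \ref{thm:main} fails for $\theta$ with every finite factor.
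\end{proposition}

\begin{proof}
The set $\Theta\cap\Rb\theta$ is the intersection of a closed convex cone with $\{\kappa<1/\gamma\}$. Because of its quadratic term and the atom of $\nu$, the function $g_\eta$ attains its maximum $\gf_0(\eta)$ on this set, and the maximizer satisfies \eqref{eq:foc} there. So Proposition \ref{prop:budget} holds for the restricted problem, with $\gf_0$ in place of $\gf$.

Since $\theta_*$ is the only maximizer of $g_{\eta_*}$ on $\Theta$, we have $(1-\eta_*)\gf_0(\eta_*)<\delta$. On $(0,1)$, the function $(1-\eta)\gf_0(\eta)$ is a supremum of Laplace exponents, so it is convex and continuous. Thus $(1-\eta)\gf_0(\eta)<\delta$ for some $\eta<\eta_*$. For $U'(c)=c^{-\eta}$, the restricted value is finite, while \eqref{eq:test} fails.
\end{proof}

We next study the factor. Let $K_*\le K$ be the infimum of all $k\ge1$ such that
\begin{align}
\label{eq:Kstar}
\oV(x/k)\le V(x)\qquad\text{for all }x>0
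\end{align}
holds for every concave utility function $U$. The worst case turns out to be a risk neutral insurer with a cap on the dividend rate.

\begin{proposition}
\label{prop:sharp}
(i) The constant $K_*$ is unchanged if \eqref{eq:Kstar} is required only for $U(c)=\min\{c,1\}$.

(ii) If $\zeta>0$, then $K_*>1$.

(iii) Let $\nu$ be a point mass $\lambda$ at $\gamma$. Fix $r,\mu,\sigma,\beta,\rho,\delta$, a margin $C>0$ (so that $p$ varies with $\lambda\gamma$), and $L>0$. There are $c_1,c_2>0$ such that, for all small $\gamma$ and all $\lambda$ with $0<\lambda\gamma^2\le L$,
\[
c_1\lambda\gamma^4\le K_*-1\le K-1\le c_2\lambda\gamma^4.
\]
\end{proposition}

\begin{proof}
(i) Suppose $k$ satisfies \eqref{eq:Kstar} for $\min\{c,1\}$. Taking $Q=\one_{(0,s)}$ in the static problem, we see that
\begin{align}
\label{eq:cap}
\sup_{u\in\Ac(kw(s))}\Eb[\min\{D_\tau,1\}]\ge s,\qquad 0<s\le1.
\end{align}
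Let $U$ be concave, $k'>k$, and $\Pc(Q)\le x/k'$. Use the capital $x(1-k/k')$ to pay a constant dividend $c_0>0$, and put $U_0(c):=U(c_0+c)$. For $\varepsilon=2^{-n}$ and $1\le i\le n2^n$, let $s_i:=T_Q(i\varepsilon)$, omitting the indices with $s_i=0$. Then $Q_n:=\varepsilon\sum_i\one_{(0,s_i)}$ increases to $Q$.

Take any strategies in $\Ac(kw(s_i))$, with dividends $D^i$. Since $\varepsilon\sum_ikw(s_i)\le kx/k'$, the stream $c_0+\varepsilon\sum_iD^i$ can be financed from $x$. For numbers $d_i\in[0,1]$, concavity gives
\[
U_0\Big(\varepsilon\sum_id_i\Big)\ge U_0(0)+\sum_id_i\big[U_0(i\varepsilon)-U_0((i-1)\varepsilon)\big].
\]
Set $d_i=\min\{D^i_\tau,1\}$, take expectations, and use \eqref{eq:cap}. This yields $\delta V(x)\ge\int_0^1U_0(Q_n(s))\,\dd s$. By monotone convergence, $\delta V(x)\ge\int_0^1U(Q(s))\,\dd s$. Hence every $k'>k$ satisfies \eqref{eq:Kstar} for $U$.

(ii) Take $U=\ln$, and let $\theta_1=(\pi_1,\kappa_1)$ be the maximizer of $g_1$. The function $Q=x/w'$ has price $x$. By \eqref{eq:w}, it is the quantile function of $\delta xZ_\tau^{\eta_*}$. This and Proposition \ref{prop:budget} give
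\[
\oV(x)\ge\frac{\ln(\delta x)}\delta+\frac{\eta_*\Eb[\ln Z_1]}{\delta^2},\qquad V(x)=\frac{\ln(\delta x)}\delta+\frac{\Eb[\ln Z_1^{\theta_1}]-\delta}{\delta^2}.
\]
Hence $\delta\ln K_*\ge-\Eb[\ln(Y^{\eta_*}_1Z^{\theta_1}_1)]$. Since $\zeta>0$, we have $\nabla g_{\eta_*}(\theta_*)=0$, and \eqref{eq:YX} gives
\begin{align}
\label{eq:low}
\delta\ln K_*\ge\frac{\bar\beta^2}2d^2+\int\big[\Upsilon(y)-1-\ln\Upsilon(y)\big]\nu(\dd y),
\end{align}
where $d:=\kappa_1-\eta_*\kappa_*$ and $\Upsilon(y):=(1-\kappa_1y)(1-\kappa_*y)^{-\eta_*}$. The right side vanishes only if $d=0$ and $\Upsilon(\gamma)=1$. This is impossible, because $1-\eta_*\zeta>(1-\zeta)^{\eta_*}$.

(iii) The integrand in the definition of $g_\eta$ is at most $-\kappa y$. Therefore
\[
r+\frac{\Lambda^2}{2\eta}\le\gf(\eta)\le r+\frac{\Lambda^2+C^2/\bar\beta^2}{2\eta},
\]
so $\eta_*$ stays in a compact subset of $(0,1)$. By \eqref{eq:root}, $\kappa_*$ and $\kappa_1$ are bounded, and so $\zeta=O(\gamma)$. Once $\zeta\le1/2$, the same equation gives $C\le(\bar\beta^2+2L)\kappa_*$, so $\kappa_*$ is bounded away from $0$. Moreover, $\Sigma\ge\Lambda$ and $m$ is bounded. Hence $\chi=O(\lambda\gamma^2)$ and $K_0-1=O(\gamma^2)$, which proves the upper bound.

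For the lower bound, write $1-\eta_*\zeta-(1-\zeta)^{\eta_*}=\varrho\gamma^2$. Taylor's formula gives $\varrho\ge\frac12\eta_*q\kappa_*^2$, which is bounded away from $0$. We have $\Upsilon(\gamma)-1=(1-\zeta)^{-\eta_*}\gamma(\varrho\gamma-d)$, and this tends to $0$ with $\gamma$. So for small $\gamma$, \eqref{eq:low} gives
\[
\delta\ln K_*\ge\frac14\big[\bar\beta^2d^2+\lambda\gamma^2(\varrho\gamma-d)^2\big]\ge\frac{\bar\beta^2\varrho^2}{4(\bar\beta^2+L)}\,\lambda\gamma^4,
\]
where the last step minimizes over $d$.
\end{proof}

Part (iii) includes the diffusion scaling, in which $\lambda\gamma^2$ is fixed. The claims then contribute a fixed variance, yet the capital lost by using one fund is of order $\gamma^2$, uniformly over all utilities and all levels of wealth.

\section{Conclusions}
\label{sec:con}

For log and power utility, a constant strategy is optimal in the model of \cite{JXZ}. Under \eqref{eq:assu}, we have shown that the constant strategy at the critical risk aversion, combined with the risk-free asset, is optimal up to an explicit factor in wealth for every nondecreasing utility. The dividends are produced by superposing threshold strategies. Their additivity extends the perturbation identity, up to the same factor, to Inada utilities with nonincreasing absolute risk aversion and finite value. We leave open whether similar bounds hold with upward jumps or a nonpositive interest rate.

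\end{document}
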